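# The Sample Complexity of Diffusion Models under Group Transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant diffusion models rest on the premise that symmetry saves data. We determine how much it saves in high dimension, when the task is to learn an arbitrary invariant distribution in total variation, down to a given noise level. For every compact group, equivariant score matching is minimax optimal, and its sample complexity is governed by the Shannon capacity of the orbit space. Symmetry removes the curse of dimensionality at all noise levels if and only if there are subexponentially many invariant polynomials of degree linear in the dimension. For clouds of $n$ points in $\mathbb R^k$, with $k$ fixed, permutation symmetry lowers the sample complexity from $e^{\Theta(n)}$ to
$$\exp\Big((1+o(1))\frac{(\log n)^{k+1}}{2\,(k+1)!\,(\log\log n)^k}\Big).$$
The constant is exact, and no smoothness or independence is assumed. When $k$ grows, there is a sharp transition at a critical multiple of $\log n$. Below it the curse disappears, and above it symmetry saves a factor of $(n!)^{1+o(1)}$. Finally, we show that frame averaging an interpolating model at inference time can forfeit these savings.

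## 1 INTRODUCTION

Diffusion models (Ho et al., 2020; Song et al., 2021) are widely used to generate images, molecules (Hoogeboom et al., 2022) and point clouds (Luo and Hu, 2021). Such data often have symmetries. A tissue image has no preferred orientation, and the points of a cloud have no preferred order.

Lu et al. (2025) characterize the diffusion processes that preserve these symmetries, and build equivariant models by weight tying and by frame averaging. Their results explain how to respect a symmetry. The next question, which their experiments on reduced training sets touch on, is how much data this saves.

The usual answer is that a finite group $\mathcal G$ multiplies the effective sample size by $|\mathcal G|$. This is established in fixed dimension, as the sample size tends to infinity. It does not settle the high-dimensional question. Without symmetry, learning the law of $n$ points in $\mathbb R^3$ at a fixed noise level takes $e^{\Theta(n)}$ samples, and dividing by $n!$ gives a number smaller than one.

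This paper finds the high-dimensional answer. We first treat arbitrary compact groups, and give a necessary and sufficient condition for symmetry to remove the curse of dimensionality. We then compute the sample complexity under permutations. In the table, $C_\sigma$ is the capacity of one coordinate in $[-1,1]$ at noise level $\sigma$.

| Data | Group | Logarithm of the sample complexity |
|---|---|---|
| $d$ pixels or edge weights | any group of order $e^{o(d)}$ | $(1+o(1))\,dC_\sigma$ |
| $n$ points, $k$ fixed | $S_n$, with or without rotations | $(1+o(1))\dfrac{(\log n)^{k+1}}{2(k+1)!(\log\log n)^k}$ |
| $n$ points, $kC_\sigma\le(1-\delta)\log n$ | $S_n$ | at most $n^{1-c}$ |
| $n$ points, $kC_\sigma\ge\log n$, $k=n^{o(1)}$ | $S_n$ | $nkC_\sigma-(1+o(1))\log n!$ |

All lower bounds hold for every learning algorithm. All upper bounds are attained by minimizing the denoising loss over equivariant functions, with no regularization other than stopping the sampler at level $\sigma$.

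## 2 RELATED WORK

The statistical benefit of invariance has been studied for regression (Bietti et al., 2021; Mei et al., 2021), for estimating distributions and divergences (Chen et al., 2023; Tahmasebi and Jegelka, 2024), and for diffusion models (Chen et al., 2024). The results on distributions fix the group and the dimension, and gain either a factor of the group order or a reduction in dimension. The results on regression count invariant polynomials of low degree, a count that is related to our Theorem 2.

Without symmetry, a smoothed empirical measure converges at the parametric rate, with a constant exponential in the dimension (Goldfeld et al., 2020). Biroli et al. (2024) and Hunt et al. (2026) relate the onset of memorization in diffusion models to information thresholds. Kamb and Ganguli (2025) give the closed form of the optimal equivariant empirical score. The underlying mechanism is soft covering (Wyner, 1975; Han and Verdú, 1993; Cuff, 2013). Our Lemma 1 is that classical bound, and Theorem 1 pairs it with a converse against all learners.

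Our permutation results are closest to work on channels that shuffle their outputs. For a fixed finite alphabet, the capacity has order $\log n$ (Makur, 2020; Tang and Polyanskiy, 2023). We follow Tang and Polyanskiy in comparing a shuffled sample with an independent one and then using a covering argument in the style of Yang and Barron (1999). Han and Niles-Weed (2024) prove much finer comparisons of this kind. We also use the standard comparison of Gaussian mixtures through their moments (Wu and Yang, 2020).

For $n$ shuffled strings of length proportional to $\log n$, the discrete analogue of the formula in Theorem 4 appears in DNA storage. The converses of Shomorony and Heckel (2021) and Weinberger and Merhav (2022) match it only when the noise is low enough or the strings long enough. Our converse, based on Lemma 6, has no such restriction. To our knowledge, Theorems 2–4 are new.

## 3 PRELIMINARY

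### 3.1 Diffusion Processes

Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$, and let $z$ denote a standard Gaussian vector. At noise level $\sigma$, the variance exploding process turns a law $p$ into $p_\sigma=p*\varphi_\sigma$. The variance preserving process differs only by a rescaling.

A score estimate $s$ defines the denoiser $\hat x(y,\sigma)=y+\sigma^2s(y,\sigma)$. In the time variable $\tau=\sigma^{-2}$, the reverse SDE is
$$\mathrm du_\tau=\hat x(u_\tau/\tau,\tau^{-1/2})\,\mathrm d\tau+\mathrm dw_\tau,\qquad u_0=0,\tag{1}$$
and its output at level $\sigma$ is $\sigma^2u_{1/\sigma^2}$. With the exact score of $p$, this output has law $p_\sigma$ (Montanari, 2023).

### 3.2 Group Invariance and Sample Complexity

Let $\mathcal G$ be a closed subgroup of $O(d)$ with Haar probability measure $\mathrm d\kappa$. Let $K\subset\mathbb R^d$ be compact and $\mathcal G$-invariant, and let $\mathcal P$ be the set of all $\mathcal G$-invariant laws on $K$. The noisy orbit of $x$ has density
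$$P_x(y)=\int_{\mathcal G}\varphi_\sigma(y-\kappa x)\,\mathrm d\kappa .$$

Given samples $X_1,\dots,X_N$ from $p\in\mathcal P$, *equivariant score matching* minimizes
$$\frac1N\sum_{i=1}^N\mathbb E_z\|s(X_i+\sigma z,\sigma)+z/\sigma\|^2$$
at each noise level, over all equivariant $s$. For such $s$, the loss is unchanged when each $X_i$ is replaced by a random point of its orbit. The unconstrained minimizer of that augmented loss is the score of
$$\hat p_\sigma=\frac1N\sum_{i=1}^NP_{X_i}.$$
This score is equivariant (Lu et al., 2025, Lemma 1), so it is also the constrained minimizer. The trained model therefore outputs $\hat p_\sigma$.

Fix $\varepsilon\in(0,1)$. A *learner* maps $N\ge1$ clean samples to a law $\hat q$, possibly at random. Its *risk* is $\sup_{p\in\mathcal P}\mathbb E\,\mathrm{TV}(\hat q,p_\sigma)$. Let $N_\star(\varepsilon)$ be the least $N$ for which some learner has risk at most $\varepsilon$. Let $N_{\rm sm}(\varepsilon)\ge N_\star(\varepsilon)$ be the least $N$ for which $\hat p_\sigma$ does.

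**A statement about $\mathsf N$ is asserted for both $N_\star(\varepsilon)$ and $N_{\rm sm}(\varepsilon)$.** Logarithms are natural. Proofs are given in Appendix A.

## 4 SAMPLE COMPLEXITY UNDER GENERAL GROUPS

Define the *orbit capacity*
$$I_{\mathcal G}=\max I(X;\kappa X+\sigma z),$$
where the maximum is over all laws of $X$ on $K$, and $\kappa$ is an independent Haar element. It measures how much a noisy sample can reveal about the orbit it came from.

**Theorem 1.** *For all $\mathcal G$, $K$ and $\sigma$, with $c_\varepsilon$ depending only on $\varepsilon$:*

1. *$N_{\rm sm}(\varepsilon+\delta)\le\lceil36\,\delta^{-4}N_\star(\varepsilon)\rceil$ for $0<\delta<1-\varepsilon$.*
2. *$|\log\mathsf N-I_{\mathcal G}|\le c_\varepsilon(1+\operatorname{diam}(K)/\sigma)$, and $\log\mathsf N\le c_\varepsilon(1+I_{\mathcal G})$.*
3. *If $\mathcal G$ is finite, then $I_{\{e\}}-\log|\mathcal G|\le I_{\mathcal G}\le I_{\{e\}}$.*

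The first part says that no other use of the symmetry can do substantially better in the worst case. For $K=[-1,1]^d$, the error in the second part is $O(\sqrt d)$, while $I_{\{e\}}=dC_\sigma$, where
$$C_\sigma=\max_{|X|\le1}I(X;X+\sigma z)>0.$$
Thus groups of order $e^{o(d)}$ leave the exponent unchanged. This covers flips, quarter turns and cyclic shifts of images, as well as vertex relabellings of graphs.

We next characterize the groups that do remove the exponential dependence. Let $D_{\mathcal G}(m)$ be the dimension of the space of $\mathcal G$-invariant polynomials of degree at most $m$.

**Theorem 2.** *Let $\mathcal G_d\le O(d)$ be closed subgroups with $d\to\infty$, and let $K$ be the ball of radius $\sqrt d$. Then $\log\mathsf N=o(d)$ for every fixed $\sigma>0$ if and only if*
$$\log D_{\mathcal G_d}(\lambda d)=o(d)\quad\text{for every fixed }\lambda>0.$$

For example, the invariants of coordinate permutations are generated by the power sums. Hence $D_{\mathcal G}(m)$ is bounded by a count of integer partitions, which is $e^{O(\sqrt m)}$. The same holds for symmetric matrices under orthogonal conjugation. Both symmetries remove the curse.

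## 5 SAMPLE COMPLEXITY UNDER PERMUTATIONS

A sample is now a cloud $x=(x_1,\dots,x_n)$ of points in $\mathbb R^k$, so $d=nk$. The points may depend on each other in any way that respects the symmetry.

### 5.1 Points in Fixed Dimension

**Theorem 3.** *Fix $k\ge1$, $\sigma>0$, a closed subgroup $H\le O(k)$, and a compact $H$-invariant set $K_0\subset\mathbb R^k$ with nonempty interior. Let $K=K_0^n$ and $\mathcal G=S_n\times H$, where $H$ acts on all points simultaneously. As $n\to\infty$,*
$$\log\mathsf N=(1+o(1))\,A_k(n),\qquad A_k(n)=\frac{(\log n)^{k+1}}{2\,(k+1)!\,(\log\log n)^k}.$$

The leading term does not depend on the noise level, the accuracy, the domain or $H$. In particular, quasi-polynomially many samples suffice, and polynomially many do not.

Intuitively, a shuffled noisy cloud reveals little beyond its moments. A moment of degree $j$ can be resolved to about $\sqrt{n/j!}$ levels, and multiplying these numbers over all moments gives $e^{(1+o(1))A_k(n)}$.

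The saving persists as the noise vanishes, until it reaches the spacing $n^{-1/k}$ between points.

**Corollary 1.** *Fix $k$, and let $K=[-1,1]^{nk}$ and $\mathcal G=S_n$. For $n^{-1/k}\le\sigma\le1$,*
$$c\,\sigma^{-k}-C\le\log\mathsf N\le C\,\sigma^{-k}\log^{k+1}(2n\sigma^k),$$
*where $c,C>0$ depend only on $k$ and $\varepsilon$. For any sequence $\sigma_n\le1$, we have $\log\mathsf N=o(n)$ if and only if $n\sigma_n^k\to\infty$.*

### 5.2 Points in Growing Dimension

When each point carries many features, the rule of dividing by $|\mathcal G|$ becomes correct. It holds exactly up to the dimension at which it would predict a negative exponent.

**Theorem 4.** *Fix $\sigma>0$. Let $K=[-1,1]^{nk}$ and $\mathcal G=S_n$, with $k=n^{o(1)}$. Then*
$$\log\mathsf N=n\,(kC_\sigma-\log n)_++o(n\log n).$$
*Moreover, for every $\delta\in(0,1)$ there is $c>0$ such that $\log\mathsf N\le n^{1-c}$ whenever $kC_\sigma\le(1-\delta)\log n$ and $n$ is large.*

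The lower bound follows from Theorem 1. The difficulty in the upper bound is that the points may form clusters. Shuffling a cluster changes the noisy cloud very little, so such clouds might seem to escape the factor $n!$.

We show that they do not. A vanishing fraction of the points, which is cheap to describe, already predicts the clustered part of the cloud. On the remaining part, shuffling has its full effect.

### 5.3 Frame Averaging at Inference Time

Lu et al. (2025) also obtain equivariance by training an ordinary model and applying frame averaging (Puny et al., 2022) only when sampling. This is sound when the ordinary model is accurate along entire orbits. For a large group and a model that interpolates its training set, it can lose the savings above.

**Proposition 1.** *Let $n$ be even, and let $p$ be uniform on the vectors in $\{\pm1\}^n$ with zero sum. Equivariant score matching learns $p$ exactly from one sample. Suppose instead that the unconstrained loss is minimized on any $M$ such vectors, augmented copies included, and the resulting score is averaged over all of $S_n$. If $\sigma$ is fixed and $\log M=o(n)$, the output of (1) has total variation distance $1-o(1)$ from $p_\sigma$.*

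## 6 DISCUSSION

We determined how much data symmetry saves a diffusion model in high dimension. The common symmetries of images and graphs do not change the worst-case exponent. Permutations of low-dimensional points reduce it from linear to polylogarithmic, and the curse stays away until the dimension of a point reaches $(\log n)/C_\sigma$. Equivariant score matching attains these savings, while symmetrizing an interpolating model after training need not.

## References

- Bietti, Venturi and Bruna (2021). On the sample complexity of learning under geometric stability. *NeurIPS*.
- Biroli, Bonnaire, De Bortoli and Mézard (2024). Dynamical regimes of diffusion models. *Nature Communications*.
- Chen, Katsoulakis, Rey-Bellet and Zhu (2023). Sample complexity of probability divergences under group symmetry. *ICML*.
- Chen, Katsoulakis and Zhang (2024). Equivariant score-based generative models provably learn distributions with symmetries efficiently. arXiv:2410.01244.
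- Cuff (2013). Distributed channel synthesis. *IEEE Trans. Inf. Theory*.
- Goldfeld, Greenewald, Niles-Weed and Polyanskiy (2020). Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Trans. Inf. Theory*.
- T. S. Han and Verdú (1993). Approximation theory of output statistics. *IEEE Trans. Inf. Theory*.
- Y. Han and Niles-Weed (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.
- Ho, Jain and Abbeel (2020). Denoising diffusion probabilistic models. *NeurIPS*.
- Hoogeboom, Satorras, Vignac and Welling (2022). Equivariant diffusion for molecule generation in 3D. *ICML*.
- Hunt, Kamb and Ganguli (2026). An exact information theory of generalization phase transitions in Bayesian diffusion models. arXiv:2607.08041.
- Kamb and Ganguli (2025). An analytic theory of creativity in convolutional diffusion models. *ICML*.
- Kemperman (1974). On the Shannon capacity of an arbitrary channel. *Indagationes Mathematicae*.
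- Lu, Szabados and Yu (2025). Diffusion models under group transformations. *AISTATS*. arXiv:2402.19369.
- Luo and Hu (2021). Diffusion probabilistic models for 3D point cloud generation. *CVPR*.
- Makur (2020). Coding theorems for noisy permutation channels. *IEEE Trans. Inf. Theory*.
- Mei, Misiakiewicz and Montanari (2021). Learning with invariances in random features and kernel models. *COLT*.
- Montanari (2023). Sampling, diffusions, and stochastic localization. arXiv:2305.10690.
- Puny et al. (2022). Frame averaging for invariant and equivariant network design. *ICLR*.
- Shomorony and Heckel (2021). DNA-based storage: models and fundamental limits. *IEEE Trans. Inf. Theory*.
- Song et al. (2021). Score-based generative modeling through stochastic differential equations. *ICLR*.
- Tahmasebi and Jegelka (2024). Sample complexity bounds for estimating probability divergences under invariances. *ICML*.
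- Tang and Polyanskiy (2023). Capacity of noisy permutation channels. *IEEE Trans. Inf. Theory*.
- Weinberger and Merhav (2022). The DNA storage channel: capacity and error probability bounds. *IEEE Trans. Inf. Theory*.
- Wu and Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*.
- Wyner (1975). The common information of two dependent random variables. *IEEE Trans. Inf. Theory*.
- Yang and Barron (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*.

## A PROOFS OF THE THEORETICAL RESULTS

Section A.1 lists standard facts. Sections A.2 and A.3 treat general groups. Section A.4 compares shuffled clouds with independent samples, and Sections A.5 and A.6 use this comparison in fixed and growing dimension. Section A.7 treats frame averaging.

### A.1 Standard Facts

**(F1) Capacity** (Kemperman, 1974). Every density $Q$ satisfies $I_{\mathcal G}\le\sup_{x\in K}\mathrm{KL}(P_x\|Q)$. Since $K$ is compact, the capacity is attained by a law $p^*$. The density $Q^*=\int P_x\,\mathrm dp^*(x)$ satisfies $\mathrm{KL}(P_x\|Q^*)\le I_{\mathcal G}$ for all $x\in K$, with equality $p^*$-almost everywhere.

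**(F2) Gaussian concentration.** If $F$ is $L$-Lipschitz, then $\operatorname{Var}F(z)\le L^2$ and $\mathbb Ee^{s(F(z)-\mathbb EF(z))}\le e^{s^2L^2/2}$.

Let $P,Q$ be the $\sigma$-smoothings of two laws on $K$. Then $\sigma^2\nabla\log(P/Q)$ is a difference of two posterior means, both in the convex hull of $K$. Hence $z\mapsto\log(P/Q)(x+\sigma z)$ is $\operatorname{diam}(K)/\sigma$-Lipschitz.

**(F3) Likelihood ratios.** If $Y\sim P$ and $t>0$, then
$$\Pr[\log(P/Q)(Y)>t]\le(\mathrm{KL}(P\|Q)+1)/t.$$
This is Markov's inequality, since the negative part of $\log(P/Q)(Y)$ has mean at most $\mathbb E(Q/P)(Y)\le1$.

**(F4) Hermite polynomials.** The polynomials $\mathrm{He}_\alpha$ are orthogonal under the standard Gaussian law. They satisfy $\|\mathrm{He}_\alpha\|_2^2=\alpha!$ and, by hypercontractivity, $\|\mathrm{He}_\alpha\|_4^2\le3^{|\alpha|}\alpha!$. The span of those of a given degree is $O(d)$-invariant. Also,
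$$\frac{\varphi_1(y-x)}{\varphi_1(y)}=\sum_\alpha\frac{x^\alpha\mathrm{He}_\alpha(y)}{\alpha!},\qquad \mathrm{He}_\beta(x+z)=\sum_{\gamma\le\beta}\binom\beta\gamma x^{\beta-\gamma}\mathrm{He}_\gamma(z).$$

### A.2 Sample Complexity and Orbit Capacity

**Lemma 1 (soft covering).** *Let $X\sim p\in\mathcal P$ and $Y\sim P_X$. For every density $Q$ and every $T>0$,*
$$\mathbb E\,\mathrm{TV}(\hat p_\sigma,p_\sigma)\le\Pr[P_X(Y)>TQ(Y)]+\tfrac12\sqrt{T/N}.$$

*Proof.* Write $P_x=a_x+b_x$, where $a_x=P_x\mathbf 1\{P_x\le TQ\}$. Since $\mathbb EP_X=p_\sigma$, the variance of $a_X(y)$ is at most $TQ(y)p_\sigma(y)$. By Cauchy–Schwarz,
$$\mathbb E\Big\|\frac1N\sum_ia_{X_i}-\mathbb Ea_X\Big\|_1\le\int\sqrt{TQp_\sigma/N}\le\sqrt{T/N}.$$
The corresponding quantity for $b$ is at most $2\,\mathbb E\int b_X=2\Pr[P_X(Y)>TQ(Y)]$. Add the two bounds and divide by two. ∎

**Lemma 2.** *Let $p^\theta\in\mathcal P$ depend on a random parameter $\theta$. Let $\bar p=\mathbb Ep^\theta_\sigma$ and $Y\sim p_\sigma^\theta$. For every $T>0$, every learner has risk at least*
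$$\Pr[p_\sigma^\theta(Y)>T\bar p(Y)]-3\sqrt{N/T}.$$

*Proof.* Call the probability $\pi$. We may assume $T\ge N$. Put $M=\lceil\sqrt{NT}\rceil\le2\sqrt{NT}$. Draw independent copies $\theta_1,\dots,\theta_M$, and let the target be $p=\frac1M\sum_jp^{\theta_j}$.

Generate each training sample by first choosing a uniform label $j$. Let $U$ be the set of labels never chosen, so that $|U|\ge M-N$. Given the labels, the output $\hat q$ is independent of $(\theta_j)_{j\in U}$. Define
$$E=\bigcup_{j\in U}\{y:p_\sigma^{\theta_j}(y)>T\bar p(y)\}.$$
By Markov's inequality, a fixed $y$ belongs to each set in this union with probability at most $1/T$. Therefore $\mathbb E\hat q(E)\le M/T\le2\sqrt{N/T}$. On the other hand,
$$\mathbb Ep_\sigma(E)\ge(1-N/M)\pi\ge\pi-\sqrt{N/T}.$$
The risk is at least $\mathbb E[p_\sigma(E)-\hat q(E)]$. ∎

**Lemma 3.** *Let $p^1,\dots,p^M\in\mathcal P$. Suppose that sets $E_1,\dots,E_M$ satisfy $p_\sigma^j(E_j)\ge(1+\varepsilon)/2$, and that no point lies in more than $\ell$ of them. Then $N_\star\ge(1-\varepsilon)^3M/(576\,\ell)$.*

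*Proof.* Take $\theta$ uniform and $T=(1-\varepsilon)M/(4\ell)$. Then
$$\Pr[Y\in E_\theta,\ p^\theta_\sigma(Y)\le T\bar p(Y)]\le\frac TM\sum_j\bar p(E_j)\le\frac{1-\varepsilon}4.$$
So the probability in Lemma 2 is at least $\varepsilon+(1-\varepsilon)/4$. A risk of at most $\varepsilon$ forces $3\sqrt{N/T}\ge(1-\varepsilon)/4$. ∎

**Proof of Theorem 1.** *Part 1.* Fix $p\in\mathcal P$. Apply Lemma 2 with $\theta=X\sim p$, with $p^\theta$ uniform on the orbit of $X$, and with $T=36N_\star(\varepsilon)/\delta^2$. This gives
$$\Pr[P_X(Y)>Tp_\sigma(Y)]\le\varepsilon+\delta/2.$$
Now apply Lemma 1 with $Q=p_\sigma$ and $N=\lceil T/\delta^2\rceil$.

*Part 2.* Put $L=1+\operatorname{diam}(K)/\sigma$. The function $F_x=\log(P_x/Q^*)$ is invariant, so for $Y\sim P_x$ the variable $F_x(Y)$ has the law of $F_x(x+\sigma z)$. By (F2), its variance is at most $L^2$. By (F1), its mean is at most $I_{\mathcal G}$, with equality for $p^*$-almost every $x$.

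For the upper bound, apply Lemma 1 with $Q=Q^*$ and $\log T=I_{\mathcal G}+L\sqrt{2/\varepsilon}$. Chebyshev's inequality gives $N_{\rm sm}\le\lceil T/\varepsilon^2\rceil$. By (F3), the same conclusion holds with $\log T=2(I_{\mathcal G}+1)/\varepsilon$.

For the lower bound, apply Lemma 2 to the orbit of $X\sim p^*$, with $\log T=I_{\mathcal G}-L\sqrt{2/(1-\varepsilon)}$. The probability there is at least $(1+\varepsilon)/2$, so $N_\star\ge(1-\varepsilon)^2T/36$.

*Part 3.* For $Y=\kappa X+\sigma z$, we have $I(X;Y,\kappa)=I(X;X+\sigma z)$ and
$$I(X;Y)\le I(X;Y,\kappa)\le I(X;Y)+\log|\mathcal G|.$$
Maximize over the law of $X$. ∎

### A.3 Invariant Polynomials

**Proof of Theorem 2.** Write $D=D_{\mathcal G}(\lambda d)$. We prove two inequalities whose constants do not depend on $d$ or $\mathcal G$. Together they imply the theorem.

*(a) For every $\sigma$ there is $\lambda$ such that $N_{\rm sm}\le\lceil2D/\varepsilon^2\rceil$.*

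By (F4), the degree-$j$ Hermite component of $\varphi_\sigma(\cdot-x)/\varphi_\sigma$ has squared norm $(\|x\|^2/\sigma^2)^j/j!$ in $L^2(\varphi_\sigma)$. Averaging over $\mathcal G$ gives $P_x/\varphi_\sigma=h_x+r_x$. Here $h_x$ is an invariant polynomial of degree at most $\lambda d$, and
$$\|r_x\|_2^2\le\sum_{j>\lambda d}\frac{(d/\sigma^2)^j}{j!}\le2^{-\lambda d}e^{2d/\sigma^2}\le(\varepsilon/4)^2$$
once $\lambda$ is large. In particular, $\|h_x\|_1\le2$ in $L^1(\varphi_\sigma)$.

By John's theorem, the $D$-dimensional space of these polynomials has a Euclidean norm satisfying $\|h\|_1\le|h|\le\sqrt D\,\|h\|_1$. Computing the variance in that norm gives
$$\mathbb E\Big\|\frac1N\sum_ih_{X_i}-\mathbb Eh_X\Big\|_1\le2\sqrt{D/N}.$$
The risk is thus at most $\sqrt{D/N}+\varepsilon/4$, which proves (a).

*(b) For all $\lambda,\eta>0$ there is $\sigma$ such that $D\le C_\varepsilon e^{\eta d}N_\star$.*

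We compare a heat kernel trace with a packing number, as is classical in spectral geometry. Let $\gamma$ be the standard Gaussian law and put $\rho=e^{-\eta/(2\lambda)}$. Average Mehler's kernel over the group:
$$\Gamma(x,y)=(1-\rho^2)^{-d/2}\int_{\mathcal G}\exp\frac{2\rho\langle\kappa x,y\rangle-\rho^2\|x\|^2-\rho^2\|y\|^2}{2(1-\rho^2)}\,\mathrm d\kappa.$$
Mehler's formula gives $\Gamma(x,y)=\sum_h\rho^{\deg h}h(x)h(y)$, where $h$ runs over orthonormal bases of the invariant polynomials in each Hermite degree. Consequently,
$$\int\Gamma(x,y)\,\mathrm d\gamma(y)=1,\qquad\int\Gamma(x,x)\,\mathrm d\gamma(x)\ge\rho^{\lambda d}D=e^{-\eta d/2}D.$$

We have $\Gamma(x,x)\le(1-\rho^2)^{-d/2}e^{\rho\|x\|^2/(1+\rho)}$, and $\rho/(1+\rho)<1/2$. So there is $a=a(\rho)\ge1$ such that the complement of the ball $\mathcal B$ of radius $a\sqrt d$ contributes at most $1$ to the second integral. For $x,y\in\mathcal B$,
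$$\|\nabla_y\log\Gamma(x,y)\|\le2a\sqrt d/(1-\rho^2).$$

Set $\delta=\eta(1-\rho^2)/(8a)$. Choose a maximal family of $M$ orbits in $\mathcal B$ at pairwise distances at least $\delta\sqrt d$. Partition $\mathcal B$ into $M$ invariant cells according to the nearest of these orbits.

If $x,y$ lie in the same cell $E$, some $\kappa y$ is within $2\delta\sqrt d$ of $x$. Hence $\Gamma(x,x)\le e^{\eta d/2}\Gamma(x,y)$. Integrating over $y\in E$ gives $\Gamma(x,x)\gamma(E)\le e^{\eta d/2}$, so $E$ contributes at most $e^{\eta d/2}$ to the second integral. It follows that $D\le2Me^{\eta d}$.

Scale the $M$ orbits by $1/a$, so that they lie in $K$. Their open neighbourhoods of radius $\delta\sqrt d/(2a)$ are disjoint. By Markov's inequality, $\|\sigma z\|$ reaches this radius with probability at most $4a^2\sigma^2/\delta^2$. For small $\sigma$, Lemma 3 applies with $\ell=1$ and proves (b). ∎

### A.4 Shuffled Clouds

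Let $\mathcal G=S_n$ with $n\ge2$, and write $W_u=\varphi_\sigma(\cdot-u)$ for $u\in\mathbb R^k$. For a cloud $x$, put
$$f_x=\frac1n\sum_iW_{x_i},\qquad J(x)=\mathrm{KL}(P_x\|f_x^{\otimes n}).$$
Every one-point marginal of $P_x$ is $f_x$. Therefore, for every density $q$ on $\mathbb R^k$,
$$\mathrm{KL}(P_x\|q^{\otimes n})=J(x)+n\,\mathrm{KL}(f_x\|q).\tag{2}$$

**Lemma 4.** *Let $U$ be a uniformly chosen point of $x$, and let $Y\sim W_U$. Then $J(x)\le n$, and*
$$J(x)\le\sum_{j=1}^n\mathbb E\log\Big(1+\frac{W_U(Y)}{jf_x(Y)}\Big).$$

*Proof.* Expand $f_x^{\otimes n}$ and keep only the terms indexed by permutations. This shows $P_x\le(n^n/n!)f_x^{\otimes n}\le e^nf_x^{\otimes n}$, which gives the first bound.

For the second, write $Y_i=x_{\pi(i)}+\sigma z_i$, with $\pi$ a uniform permutation. Given $Y_1,\dots,Y_{i-1}$ and $\pi(1),\dots,\pi(i-1)$, the density of $Y_i$ is $f_R=\frac1j\sum_{r\in R}W_{x_r}$. Here $R$ is the set of the $j=n-i+1$ unused indices. The chain rule and convexity give
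$$J(x)\le\sum_{j=1}^n\mathbb E\,\mathrm{KL}(f_R\|f_x),$$
with $R$ a uniform $j$-subset in the $j$th term.

That term equals $\mathbb E\log(f_R/f_x)(Y)$, where $r$ is uniform, $Y\sim W_{x_r}$, and $R$ is a uniform $j$-subset containing $r$. Given $r$ and $Y$,
$$\mathbb Ef_R(Y)\le\frac{W_{x_r}(Y)}j+\frac{(j-1)n}{j(n-1)}f_x(Y)\le\frac{W_{x_r}(Y)}j+f_x(Y).$$
Jensen's inequality completes the proof. ∎

### A.5 Points in Fixed Dimension

In this section, $\alpha$ ranges over nonzero multi-indices in $k$ variables, and $j=|\alpha|$. Note that $\sum_\alpha2^{-j}\le2^k$.

**Lemma 5.** *For fixed $b,c>0$,*
$$\frac12\sum_\alpha\log^+\frac{c\,n\,b^j}{j!}=(1+o(1))A_k(n).$$

*Proof.* Put $L=\log n/\log\log n$. By Stirling's formula, uniformly for $j\le2L$,
$$\log(c\,n\,b^j/j!)=(1-j/L+o(1))\log n.$$
Since $j!/b^j$ is eventually increasing, the terms with $j>2L$ vanish for large $n$. There are $\binom{j+k-1}{k-1}$ multi-indices of degree $j$. The left side is therefore asymptotic to
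$$\frac{L^k\log n}{2(k-1)!}\int_0^1u^{k-1}(1-u)\,\mathrm du=\frac{L^k\log n}{2(k+1)!}.\qquad∎$$

**Proof of Theorem 3.** Rescale so that $\sigma=1$, and suppose $K_0$ lies in the ball of radius $R$.

*Upper bound.* Averaging over $H$ contracts total variation and fixes the target. It thus suffices to treat $\mathcal G=S_n$.

By convexity, $1/f_x\le\frac1n\sum_i1/W_{x_i}$. Also $\int W_u^2/W_v=e^{\|u-v\|^2}\le e^{4R^2}$. Lemma 4 and $\log(1+t)\le t$ now give
$$J(x)\le e^{4R^2}(1+\log n).\tag{3}$$

Let $f,q$ be the smoothings of two laws on $K_0$ whose moments differ by $\Delta_\alpha$. Put $h=(f-q)/\varphi_1$. Since $\varphi_1(y)/q(y)\le e^{R\|y\|+R^2/2}$, Cauchy–Schwarz under the Gaussian law gives
$$\mathrm{KL}(f\|q)\le\int\frac{(f-q)^2}q\le\|h\|_4^2\,\|\varphi_1/q\|_2\le C\|h\|_4^2.$$
By (F4) and $\alpha!\ge j!/k^j$,
$$\|h\|_4\le\sum_\alpha|\Delta_\alpha|\sqrt{(3k)^j/j!}.$$

Each moment of degree $j$ lies in $[-R^j,R^j]$. Divide this range into the least possible number of intervals of length at most $\sqrt{j!/(n(12k)^j)}$. One interval suffices for all but finitely many $\alpha$.

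Classify laws on $K_0$ by the intervals containing their moments. Choose one law from each nonempty class, and let $\mathcal Q$ be the set of their smoothings. Within a class, $\|h\|_4\le2^k/\sqrt n$. Since $\log\lceil t\rceil\le\log^+(2t)$, Lemma 5 gives
$$\log|\mathcal Q|\le\frac12\sum_\alpha\log^+\frac{16\,n\,(12kR^2)^j}{j!}=(1+o(1))A_k(n).$$
By (2) and (3), every cloud $x$ has some $q\in\mathcal Q$ with
$$\mathrm{KL}(P_x\|q^{\otimes n})=O(\log n).\tag{4}$$

Let $Q$ be the average of $q^{\otimes n}$ over $\mathcal Q$. By (4) and (F3), there is $T$ with $\log T=\log|\mathcal Q|+O(\log n)$ such that $P_x(P_x>TQ)\le\varepsilon/2$ for every $x$. Lemma 1 gives $N_{\rm sm}\le\lceil T/\varepsilon^2\rceil$. This proves the upper bound, because $\log n=o(A_k(n))$.

*Lower bound.* Choose a cube of half-side $r$ inside $K_0$. In constructing the estimator below, use coordinates centred on this cube.

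Let $\ell_\alpha$ be the product Legendre polynomials, orthonormal for the uniform law $\nu_0$ on the cube. On the cube, $|\ell_\alpha|\le\prod_i\sqrt{2\alpha_i+1}\le2^j$. The absolute values of the monomial coefficients of $\ell_\alpha$ sum to at most $C^j$. If $0\le\theta_\alpha\le2^{-k}4^{-j}$, then
$$\nu_\theta=\Big(1+\sum_\alpha\theta_\alpha\ell_\alpha\Big)\nu_0$$
is a probability law with $\int\ell_\alpha\,\mathrm d\nu_\theta=\theta_\alpha$.

Define $\tilde\ell_\alpha$ by replacing each monomial $u^\beta$ of $\ell_\alpha$ with $\mathrm{He}_\beta$. By (F4), for $u$ in the cube,
$$\mathbb E\,\mathrm{He}_\beta(u+z)=u^\beta,\qquad\|\mathrm{He}_\beta(u+z)\|_2\le(1+r)^{|\beta|}\sqrt{|\beta|!}.$$
So the average of $\tilde\ell_\alpha$ over $n$ independent noisy points from $\nu_\theta$ is unbiased for $\theta_\alpha$. Its variance is at most $B^jj!/n$, for a constant $B$.

Restrict each $\theta_\alpha$ to multiples of
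$$\delta_\alpha=2\sqrt{(2B)^j\,j!\,(\log n)/n}.$$
This leaves a finite number $M$ of parameter vectors. Each coordinate has at least $\max(1,2^{-k}4^{-j}/\delta_\alpha)$ possible values. Lemma 5, applied with $n/\log n$ in place of $n$, gives $\log M\ge(1-o(1))A_k(n)$.

Let $\hat\theta$ round each average to the nearest allowed value. By Chebyshev's inequality,
$$\Pr[\hat\theta\ne\theta]\le\sum_\alpha\frac{2^{-j}}{\log n}=o(1).$$

It remains to account for $H$. Let $p^\theta\in\mathcal P$ be the law of $hX$, where $X\sim\nu_\theta^{\otimes n}$ and $h$ is a Haar element of $H$. Take a $1/n$-net of $H$ in operator norm, with at most $(3n)^{k^2}$ elements. Let $E_\theta$ be the set of $y$ such that $\hat\theta(g^{-1}y)=\theta$ for some $g$ in the net. No point lies in more than $(3n)^{k^2}$ of these sets.

Given $h$, choose $g$ in the net with $\|g-h\|\le1/n$. Given also $X$, the vector $g^{-1}(hX+z)$ is Gaussian with identity covariance and mean within $R/\sqrt n$ of $X$. Its law is within $R/\sqrt n$ in total variation of the law of $X+z$. Hence $p_\sigma^\theta(E_\theta)=1-o(1)$, uniformly in $\theta$. Lemma 3 gives $\log N_\star\ge\log M-O(\log n)$. ∎

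**Proof of Corollary 1.** *Upper bound.* Let $I_m$ be the orbit capacity of $m$ points in $[-1,1]^k$ at unit noise. By (4), the bound on $|\mathcal Q|$ and (F1),
$$I_m\le C\log^{k+1}(e^k+m)\qquad\text{for all }m\ge0.$$
The right side is concave in $m$.

Partition $[-1,1]^k$ into $B=\lceil1/\sigma\rceil^k$ cubes of half-side at most $\sigma$. Suppose a cloud has $n_b$ points in cube $b$. Its noisy orbit is obtained by drawing the noisy orbit of each part independently and shuffling the union.

Apply the same shuffling to the optimal densities of (F1) for these parts. By data processing, the divergence of $P_x$ from the resulting density is at most $\sum_bI_{n_b}$. Average these densities over the at most $(e(1+n/B))^B$ count vectors. Then (F1) and concavity give
$$I_{S_n}\le B\log\big(e(1+n/B)\big)+CB\log^{k+1}(e^k+n/B).$$
The second bound in part 2 of Theorem 1 completes the upper bound.

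*Lower bound.* Place sites on a grid of spacing $a\sigma$, where $a$ is a large constant. Put $b=\lfloor c'\sigma^{-k}\rfloor$, with $c'$ small enough that $b\le n$ and there are at least $2b+1$ sites. We may assume $b\ge1$.

Encode $v\in\{0,1\}^b$ by putting $\lfloor n/b\rfloor$ points at site $2i-v_i$ for each $i$, and the remaining points at site $2b+1$. The Gilbert–Varshamov bound provides at least $e^{b/8}$ words at pairwise Hamming distance at least $b/4$. Their histograms over the sites differ by at least $n/4$ in $\ell_1$.

Rounding a noisy point to the nearest site fails with probability at most $4k/a^2$. By Markov's inequality, with probability at least $1-64k/a^2$ the rounded histogram is at distance less than $n/8$ from the true one. Lemma 3 with $\ell=1$ gives the lower bound.

The last assertion follows from these bounds, since $\mathsf N$ is nonincreasing in $\sigma$. ∎

### A.6 Points in Growing Dimension

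The usual divergence form of soft covering bounds the divergence of an empirical mixture from its mean. We need the opposite direction, in a form that stays sharp when there are too few samples to cover. Mixing in a reference density makes this possible.

**Lemma 6.** *Let $(W_u)$ be any family of densities, let $U,U_1,\dots,U_m$ be i.i.d., and let $Y\sim W_U$. Put $f=\mathbb EW_U$ and $\hat f=\frac1m\sum_iW_{U_i}$. For every positive density $Q$ and every $\eta>0$,*
$$\mathbb E\,\mathrm{KL}\Big(f\,\Big\|\,\frac{\hat f+\eta Q}{1+\eta}\Big)\le\log(1+\eta)+\mathbb E\log\Big(1+\frac{W_U(Y)}{m\eta Q(Y)}\Big).$$

*Proof.* Fix $y$ with $f(y)>0$. Write $V=W_U(y)$, $\bar V=\hat f(y)$, $\mu=f(y)$ and $b=\eta Q(y)$. For $s>0$, put
$$\psi=m\,\mathbb E(1-e^{-sV/m})\in[0,s\mu].$$
By independence, and then by convexity of the exponential on $[0,s\mu]$,
$$\mathbb Ee^{-s\bar V}=(1-\psi/m)^m\le e^{-\psi}\le1-\frac\psi{s\mu}+e^{-s\mu}.$$
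Since $1-e^{-t}\ge te^{-t}$, we also have $\psi\ge s\,\mathbb E[Ve^{-sV/m}]$. Together these give
$$\mu\big(\mathbb Ee^{-s\bar V}-e^{-s\mu}\big)\le\mathbb E\big[V(1-e^{-sV/m})\big].$$
Multiply by $e^{-sb}/s$ and integrate over $s>0$. Both sides are absolutely integrable. The identity $\int_0^\infty(e^{-sa}-e^{-sa'})\,\mathrm ds/s=\log(a'/a)$ yields
$$\mu\,\mathbb E\log\frac{\mu+b}{\bar V+b}\le\mathbb E\Big[V\log\Big(1+\frac V{mb}\Big)\Big].$$
Replace $\mu+b$ by the smaller number $\mu$, integrate over $y$, and add $\log(1+\eta)$. ∎

**Proof of Theorem 4.** By Theorem 1, $\log\mathsf N=I_{S_n}+O(\sqrt{nk})$, and the error is $n^{1/2+o(1)}$. It suffices to prove both assertions for $I_{S_n}$. Part 3 of that theorem gives $I_{S_n}\ge n(kC_\sigma-\log n)_+$.

*A general upper bound.* Let $Q$ be the $k$-fold product of the optimal scalar density in (F1). For $u\in[-1,1]^k$, put $S_u=\log(W_u/Q)(u+\sigma z)$. By (F1) and (F2), for $s>0$,
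$$\mathbb ES_u\le kC_\sigma,\qquad\operatorname{Var}S_u\le4k/\sigma^2,\qquad\mathbb Ee^{sS_u}\le e^{skC_\sigma+2s^2k/\sigma^2}.\tag{5}$$
Define
$$\Lambda(a)=\sup_u\mathbb E\log(1+e^{S_u}/a).$$

Fix an integer $m\ge1$ and $\eta>0$. For a list $v=(v_1,\dots,v_m)$ of points, put
$$q_v=\frac1{1+\eta}\Big(\frac1m\sum_iW_{v_i}+\eta Q\Big).$$
By Lemma 6, every cloud $x$ has a list $v$ of its own points such that
$$\mathrm{KL}(f_x\|q_v)\le\eta+\Lambda(m\eta).$$

Round each coordinate of $v$ to a fixed grid of $nk$ values in $[-1,1]$, with error at most $1/(nk)$. This changes $\log q_v(y)$ by at most $(\|y\|_1+k)/(nk\sigma^2)$, and so changes the divergence by $O(1/n)$.

There are $(nk)^{mk}$ rounded lists. Use the average of $q_v^{\otimes n}$ over these lists in (F1). By (2),
$$I_{S_n}\le mk\log(nk)+\sup_xJ(x)+n\eta+n\Lambda(m\eta)+O(1).\tag{6}$$

*The first assertion.* Take $\eta=1$ and $m=\lceil n/(k\log n)\rceil=n^{1-o(1)}$. By Lemma 4, every term of (6) other than $n\Lambda(m)$ is $O(n)$.

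Put $b=kC_\sigma-\log m$. Using (5), together with $\log(1+e^t)\le\log2+t_+$ and $t_+=(t+|t|)/2$, we obtain
$$\Lambda(m)\le\log2+\sup_u\mathbb E(b+S_u-\mathbb ES_u)_+\le\log2+\tfrac12\Big(b+\sqrt{b^2+4k/\sigma^2}\Big).$$
If $kC_\sigma\le2\log n$, this is at most $b_++O(\sqrt{\log n})$. Otherwise $b\ge kC_\sigma/2$, and it is at most $b+O(1)$. In both cases,
$$\Lambda(m)\le(kC_\sigma-\log n)_++o(\log n).$$

*The second assertion.* Suppose $kC_\sigma\le(1-\delta)\log n$. Fix $s\in(0,1/2]$ with $2s/\sigma^2\le\delta C_\sigma/2$. By (5) and $\log(1+t)\le t^s/s$,
$$\Lambda(a)\le s^{-1}(n^{1-\delta/2}/a)^s.$$
Take $\eta=n^{-\delta/8}$ and $m=\lceil n^{1-\delta/8}\rceil$. Then $n\Lambda(m\eta)=O(n^{1-s\delta/4})$.

In the second bound of Lemma 4, use
$$1+\frac{W_U}{jf_x}\le\Big(1+\frac{W_U}{j\eta Q}\Big)\Big(1+\frac{\eta Q}{f_x}\Big).$$
Since $Y$ has density $f_x$, the logarithm of the last factor has mean at most $\eta$. Hence
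$$J(x)\le n\eta+\sum_{j=1}^n\Lambda(j\eta)=O(n^{1-\delta/8}+n^{1-3s\delta/8}).$$
Finally, $mk\log(nk)=n^{1-\delta/8+o(1)}$. Every term of (6) is thus $O(n^{1-c'})$ for some $c'>0$. Any $c<\min(c',1/2)$ works. ∎

**Remark.** The bounds on $I_{S_n}$ also hold for a finite-alphabet memoryless channel of capacity $C$. No rounding is needed, and (5) holds with other constants because $S_u$ is a sum of independent bounded terms. So $n$ shuffled strings of length $\beta\log n$ carry $(C-1/\beta)_++o(1)$ nats per symbol, for every $\beta>0$ and every noise level.

### A.7 Frame Averaging

**Proof of Proposition 1.** The law $p$ is uniform on one orbit, so $\hat p_\sigma=p_\sigma$ already for $N=1$.

Let $x^1,\dots,x^M$ be the training vectors. The unconstrained optimal denoiser $\hat x$ is a posterior mean, so it takes values in their convex hull. Averaging the score replaces it by $\bar x(y)=\mathbb E_\kappa\,\kappa^{-1}\hat x(\kappa y)$. For a unit vector $u$,
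$$\langle u,\bar x(y)\rangle\le\mathbb E_\kappa\max_{j\le M}\langle u,\kappa^{-1}x^j\rangle.$$

Each $\kappa^{-1}x^j$ has law $p$. This law can be generated by pairing the coordinates at random and giving each pair opposite random signs. Therefore $\mathbb Ee^{t\langle u,\kappa^{-1}x^j\rangle}\le e^{t^2}$, and the expected maximum is at most
$$\inf_{t>0}(\log M+t^2)/t=2\sqrt{\log M}.$$
So $\|\bar x(y)\|\le2\sqrt{\log M}$ at every point and every noise level.

Integrating (1), the output is $\sigma z+v$, with $\|v\|\le2\sqrt{\log M}=o(\sqrt n)$. Its squared norm divided by $n$ tends to $\sigma^2$ in probability. Under $p_\sigma$, the same statistic tends to $1+\sigma^2$. ∎

## B LIMITATIONS

The target is the data law at a positive noise level. Some such restriction is necessary, since arbitrary continuous laws cannot be learned in total variation.

The bounds are worst-case, and structured data may need far fewer samples. The upper bounds and Proposition 1 concern exact minimizers of the training loss, and do not describe the training of a particular network.

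The $o(1)$ term in Theorem 3 decays slowly, so the formula is not a numerical prediction at moderate $n$. We have not determined the best exponent $c$ in Theorem 4 or the best logarithmic factor in Corollary 1, and we have not treated conditional models or bridges.
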